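# A Short Proof of the Completeness of UDS-Specialization

Claude

*Autonomous unpublished manuscript*

**Abstract**

UDS-specialization modifies a definite program by unfolding a clause (which is retained), deleting a clause, or adding a subsumed clause. Nienhuys-Cheng and de Wolf proved that a definite program $T$ implies a tautology-free definite program $T'$ iff finitely many such steps lead from $T$ to $T'$. Their proof rests on the subsumption theorem for SLD-resolution. We prove the same statement directly, using only the existence of most general unifiers. The proof reads off a model of $T$ from the clauses that the steps can add. It needs no SLD-derivations, no refutation completeness, no new constants, and no appeal to Herbrand's theorem. A separate short argument shows that, as in the original proof, resolvents with clauses of $T$ and one subsumption step per clause of $T'$ suffice.

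**Keywords:** Horn clauses, unfolding, subsumption, program specialization, term models, inductive logic programming.

## 1 Introduction

This article is about the *specialization problem* of Inductive Logic Programming [BI94, NW96a]. We have a definite program $T$ and two sets $E^+$ and $E^-$ of ground atoms, the positive and negative *examples*. A program is *correct* if it implies every positive example and no negative one. The task is to weaken $T$ to a correct program.

Nienhuys-Cheng and de Wolf [NW96a] showed that unfolding and clause deletion do not always suffice for this. They therefore allowed subsumption as a third kind of step, and called the result *UDS-specialization*. Their main theorem (Theorem 4 of [NW96a], see also [NW96b, NW97]) says that a tautology-free definite program is a UDS-specialization of $T$ exactly when $T$ implies it. They deduce this from the subsumption theorem for SLD-resolution [NW95], and nearly all the work lies in proving that theorem.

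Much of this work arises because the subsumption theorem permits only one subsumption step, at the very end. UDS-specialization permits subsumption at any moment, so we can instantiate clauses *before* we resolve them. For example, let $T$ consist of

$$C_1 = P(x) \leftarrow Q(x), R(x)$$
$$C_2 = Q(f(y)) \leftarrow R(y)$$

and suppose we want the clause $C = P(f(z)) \leftarrow \Gamma$, where $\Gamma$ stands for $R(z), R(f(z))$. Two subsumption steps add

$$C_1' = P(f(z)) \leftarrow Q(f(z)), R(f(z)), \Gamma$$
$$C_2' = Q(f(z)) \leftarrow \Gamma.$$

The clause $C_1'$ is $C$ with two surplus atoms. Unfolding replaces the first of them by $\Gamma$, using $C_2'$. The second already occurs in $\Gamma$. What results is $C$ with some atoms repeated, and a last subsumption step gives $C$ itself. The general proof follows the same pattern:

1. Fix the body $\Gamma$ of the clause we want. A surplus atom $B$ can be removed if it occurs in $\Gamma$, or if we can add $B \leftarrow \Gamma$ to the program.
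2. The atoms of these two kinds form a model of $T$. So the head of the clause we want is one of them.

The second point is the classical construction of a term model from a calculus [Bir35, Sel72]. Our contribution is the observation that it applies directly to the steps of UDS-specialization, which makes the subsumption theorem unnecessary. The article is organized as follows:

1. Section 2 defines UDS-specialization.
2. Section 3 gives two elementary facts about instances of clauses.
3. Section 4 proves the theorem.
4. Section 5, which is not needed for the theorem, recovers the extra information that the original proof gives about the steps.
5. Section 6 compares our proof with earlier work.

## 2 UDS-specialization

The notions in this section are those of [NW96a]. We work in first-order logic without equality. A *clause* is always a definite program clause $H \leftarrow \Gamma$, with its variables universally quantified. The head $H$ is an atom, and the body $\Gamma$ is a finite, possibly empty, sequence of atoms. The letters $\Gamma, \Delta, \Theta, \Lambda$ denote such sequences. A *definite program* is a finite set of clauses.

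An *instance* of a clause $C$ is a clause $C\sigma$, where $\sigma$ is a substitution. Instances need not be ground, so each clause is an instance of itself.

We use one result without proof, the unification theorem [Rob65]: two unifiable atoms have an *mgu*, that is, a unifier $\theta$ such that each of their unifiers equals $\theta\tau$ for some substitution $\tau$.

**Definition 1** Let $C = H \leftarrow \Delta, B, \Lambda$ and $D = B' \leftarrow \Gamma$ be clauses, renamed if necessary so that they share no variables. If $\theta$ is an mgu of $B$ and $B'$, we call $(H \leftarrow \Delta, \Gamma, \Lambda)\theta$ a *resolvent of $C$ and $D$ upon $B$*. $\diamond$

**Definition 2** A clause $D$ *subsumes* a clause $C$ if, for some substitution $\sigma$, each literal of $D\sigma$ is a literal of $C$. $\diamond$

In particular, a clause subsumes its instances, and any clause that has the same literals.

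**Definition 3** The following steps can be applied to a definite program $\Pi$.

- *Unfolding.* Choose $C \in \Pi$ and an atom $B$ in its body. For every $D \in \Pi$ that has a resolvent with $C$ upon $B$, add one such resolvent. The clause $C$ stays in the program.
- *Deletion.* Remove one clause.
- *Subsumption.* Add one clause that is subsumed by a member of $\Pi$.

A program obtained from $T$ by finitely many steps (possibly none) is a *UDS-specialization* of $T$. $\diamond$

Our proofs work whichever renamings and mgu's are chosen in an unfolding step.

## 3 Two facts about instances

Both facts in this section are standard. The first is the one-step lifting lemma, which goes back to [Rob65].

**Lemma 1** *Suppose $C$ has the instance $H \leftarrow \Delta, B, \Lambda$, and $D$ has the instance $B \leftarrow \Gamma$. Then $C$ and $D$ have a resolvent upon the atom of $C$ in the position of $B$, and every such resolvent has the instance $H \leftarrow \Delta, \Gamma, \Lambda$.*

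**Proof** Renaming a clause does not change its instances. So let $C = H_0 \leftarrow \Delta_0, B_0, \Lambda_0$ and $D = B_0' \leftarrow \Gamma_0$ share no variables. Then a single substitution $\sigma$ yields both given instances. Since $B_0\sigma = B = B_0'\sigma$, the atoms $B_0$ and $B_0'$ have an mgu. For any such mgu $\theta$ we can write $\sigma = \theta\tau$, and then $\tau$ maps the resolvent $(H_0 \leftarrow \Delta_0, \Gamma_0, \Lambda_0)\theta$ to $H \leftarrow \Delta, \Gamma, \Lambda$. $\square$

The second fact concerns *term interpretations* [Cla79]. These resemble Herbrand interpretations, but their domain also contains the non-ground terms.

**Definition 4** We identify a set $I$ of atoms, not necessarily ground, with the following interpretation. Its domain is the set of all terms. A function symbol $f$ maps $t_1, \ldots, t_n$ to the term $f(t_1, \ldots, t_n)$. A predicate symbol $P$ holds of $t_1, \ldots, t_n$ iff $P(t_1, \ldots, t_n) \in I$. $\diamond$

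**Lemma 2** *A clause $C$ is true in $I$ iff every instance of $C$ whose body atoms all belong to $I$ has its head in $I$.*

**Proof** An assignment of domain elements to the variables of $C$ is a substitution $\sigma$. Under this assignment a term $t$ has the value $t\sigma$, so an atom $B$ is true iff $B\sigma \in I$. $\square$

## 4 The completeness of UDS-specialization

We can now prove Theorem 4 of [NW96a].

**Theorem 1** *Suppose $T$ and $T'$ are definite programs, and no clause of $T'$ is a tautology. Then $T \models T'$ holds iff $T'$ is a UDS-specialization of $T$.*

**Proof**

$\Rightarrow$: Call a clause *addable* if every definite program that includes $T$ can be extended, by finitely many unfolding and subsumption steps, to a program containing that clause. These steps remove nothing, so finitely many addable clauses can be added one after another. We have two rules:

(a) Every clause of $T$ is addable, and so is every clause subsumed by an addable clause.

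(b) If $H \leftarrow B, \Lambda$ and $B \leftarrow \Gamma$ are addable, then so is $H \leftarrow \Gamma, \Lambda$.

Rule (a) is immediate. For (b), add both clauses and unfold the first upon $B$. By Lemma 1 the program now contains a clause with the instance $H \leftarrow \Gamma, \Lambda$, and a subsumption step adds this instance.

It is enough to show that each clause of $T'$ is addable, since we can then add them all and delete everything else. So let $C = A \leftarrow \Gamma$ be in $T'$, and define

$$I = \{B \mid B \text{ occurs in } \Gamma, \text{ or } B \leftarrow \Gamma \text{ is addable}\}.$$

We check that $I$ is a model of $T$. Let $H \leftarrow B_1, \ldots, B_k$ ($k \geq 0$) be an instance of a clause in $T$, with all $B_i \in I$. Put

$$D_i = H \leftarrow B_{i+1}, \ldots, B_k, \Gamma \qquad (0 \leq i \leq k).$$

By (a), $D_0$ is addable. Suppose $D_{i-1}$ is addable, where $1 \leq i \leq k$.

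- If $B_i$ occurs in $\Gamma$, then $D_{i-1}$ has the same literals as $D_i$.
- Otherwise $B_i \leftarrow \Gamma$ is addable. By (b), so is $H \leftarrow \Gamma, B_{i+1}, \ldots, B_k, \Gamma$, which has the same literals as $D_i$.

In both cases $D_i$ is addable by (a). Hence $D_k = H \leftarrow \Gamma$ is addable, and $H \in I$. By Lemma 2, $I$ is a model of $T$.

Since $T \models C$, the clause $C$ is true in $I$. Its body atoms belong to $I$, so $A \in I$ by Lemma 2. But $A$ does not occur in $\Gamma$, because $C$ is not a tautology. Therefore $C$ is addable.

$\Leftarrow$: A clause implies each clause it subsumes. Two clauses also imply each of their resolvents: they imply their instances under the mgu, and the resolvent follows from these by propositional logic. So each step leads from a program to one that it implies, and $T \models T'$. $\square$

The condition on tautologies cannot be dropped. The empty program implies $\{P(x) \leftarrow P(x)\}$, but no step can be applied to it.

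In [NW96a], the existence of a correct program implied by $T$ is part of the statement of a specialization problem. Their completeness result is thus the following, where $E^+$ and $E^-$ may be infinite.

**Corollary 1 (Completeness of UDS-specialization)** *If a definite program $T$ implies some definite program that is correct w.r.t. $E^+$ and $E^-$, then some UDS-specialization of $T$ is correct w.r.t. $E^+$ and $E^-$.*

**Proof** Remove the tautologies from the correct program. This does not change its logical consequences, and Theorem 1 applies to what remains. $\square$

## 5 Unfolding against the original program

The proof in [NW96a] shows a little more than the theorem states. It takes one subsumption step for each clause of $T'$, and it needs only resolvents with clauses of the original $T$. These refinements also follow from Lemmas 1 and 2, if we choose the model differently.

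**Definition 5** Let $T$ be the initial program. A *restricted* unfolding step is defined like an unfolding step, except that $D$ ranges only over $T$. $\diamond$

**Theorem 2** *Suppose $T$ and $T'$ are definite programs, no clause of $T'$ is a tautology, and $T \models T'$. Then $T'$ can be obtained from $T$ by finitely many restricted unfolding steps, followed by at most $|T'|$ subsumption steps, followed by deletions.*

**Proof** For sequences of atoms, write $(\Delta, B, \Lambda) \rightsquigarrow (\Delta, \Theta, \Lambda)$ whenever $B \leftarrow \Theta$ is an instance of a clause in $T$. Let $\rightsquigarrow^*$ denote zero or more such replacements. Take $C = A \leftarrow \Gamma$ in $T'$, and define

$$J = \{B \mid B \rightsquigarrow^* \Theta \text{ for some } \Theta \text{ whose atoms all occur in } \Gamma\}.$$

If $H \leftarrow B_1, \ldots, B_k$ is an instance of a clause in $T$, and $B_i \rightsquigarrow^* \Theta_i$ for each $i$, then

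$$H \rightsquigarrow (B_1, \ldots, B_k) \rightsquigarrow^* (\Theta_1, \ldots, \Theta_k).$$

So by Lemma 2, $J$ is a model of $T$, and hence of $C$. It contains the atoms of $\Gamma$, so $A \in J$. Thus there is a chain $A \rightsquigarrow \Lambda_1 \rightsquigarrow \cdots \rightsquigarrow \Lambda_n$ in which all atoms of $\Lambda_n$ occur in $\Gamma$. Here $n \geq 1$, since $A$ does not occur in $\Gamma$.

Now $A \leftarrow \Lambda_1$ is an instance of a clause in $T$. Suppose $j < n$ and the current program has a clause with the instance $A \leftarrow \Lambda_j$. By Lemma 1, applied with $D \in T$, one restricted unfolding step gives a clause with the instance $A \leftarrow \Lambda_{j+1}$. After $n-1$ steps we have a clause with the instance $A \leftarrow \Lambda_n$, and this clause subsumes $C$.

Carry out these unfolding steps for each $C \in T'$ in turn. Then add each $C$ by one subsumption step, and delete all clauses outside $T'$. $\square$

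The same proof works with ordinary unfolding steps in place of restricted ones.

## 6 Relation with earlier proofs

The proofs of Theorem 1 known to us [NW96a, NW96b, NW97] go through the subsumption theorem for SLD-resolution. This is the Horn version of a theorem of Lee [Lee67]. It says that a non-tautologous Horn clause $C$ implied by a set $T$ of Horn clauses is subsumed by a clause that has an SLD-derivation from $T$. In the self-contained account of [NW97], the route to Theorem 1 has the following parts:

1. The variables of $C$ are replaced by new constants, which must later be removed.
2. Herbrand's theorem reduces $T$ to finitely many ground instances.
3. SLD-resolution is proved refutation complete for ground Horn clauses.
4. A refutation that uses the negation of $C$ is turned into a derivation of a subsuming clause.
5. This ground derivation is lifted, by induction on its length.
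6. The lifted derivation is imitated by unfolding steps.

Our proof of Theorem 1 keeps only the one-step case of parts 5 and 6, namely Lemma 1 and rule (b). Everything else is replaced by the check that $I$ is a model, which is one pass along the body of one clause.

The tools we use are old. Proving completeness by making the derivable atomic formulas true in a term structure goes back to Birkhoff [Bir35] for equations. For calculi of implications between equations, see Selman [Sel72] and Quackenbush [Qua88]. Rules (a) and (b) correspond to the substitution, weakening and cut rules of such calculi. UDS-specialization has no counterpart of their axiom $B \leftarrow B$. This is why we put the atoms of $\Gamma$ into $I$ separately, and why tautologies are excluded.

In logic programming, models made of derivable atoms were introduced by van Emden and Kowalski [EK76], and with variables by Clark [Cla79]. The closest argument we know is Stärk's short proof of the completeness of SLD-resolution for queries [Stä90]. He builds a term model from implication trees, and then converts a tree into an SLD-derivation by induction on its size. Section 5 adapts that idea to clauses with a body. Its relation $\rightsquigarrow$ is the familiar resolution with instances of program clauses, used recently in [GHM+26]. Section 4 needs neither trees nor chains, nor their conversion into derivations, because its model is defined by the specialization steps themselves.

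## 7 Conclusion

We have given a self-contained proof that a tautology-free definite program is implied by a definite program $T$ iff it is a UDS-specialization of $T$. The proof rests on one observation: for a fixed body $\Gamma$, the atoms of $\Gamma$ and the heads of the addable clauses with body $\Gamma$ together form a model of $T$. A second model showed that resolvents with the original clauses, and one subsumption step per target clause, are enough. Like the original proof, both arguments start from a given target program, and leave open how to find one efficiently from the examples.
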